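# Rip-Up and Reroute: The Price of Taking Turns

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rip-up and reroute, the nets are visited in a fixed cyclic order, and each moves to a cheapest route with respect to a convex function of the current loads. We determine what many rounds can guarantee when wires are thin compared to the optimum loads. For the $\ell_p$-norm of the loads ($1<p<\infty$), every routing at which the process stops is then nearly optimum. Nevertheless, in the limit of thin wires, the worst-case ratio after a greedy pass and $T$ further rounds is exactly $p$ for every $T$, as for the greedy pass alone. For the maximum congestion of $m$ resources, every strictly increasing convex cost function admits an instance and an initial routing with ratio $\Omega(\log m)$ during $m^{\Omega(1)}$ rounds. If, however, nets ignore small improvements, then $O(\epsilon^{-2}\log m+\log^2 m)$ rounds yield an integral routing with ratio $1+O(\epsilon)$, provided that no route loads a resource by more than $\epsilon^2/\ln m$ times the optimum congestion. This also holds with coupling, delay bounds, and a bound on power consumption.

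## 1 Introduction

The simplest way to improve a global routing is to remove one net, put it back as cheaply as possible, and go on to the next. If the cost of an edge is a convex function of its load, every change decreases the total cost. If each wire takes only a small part of an edge, a routing that no single net can improve is almost optimum. So there seems to be little that could go wrong.

Yet the standard algorithms with performance guarantees proceed differently. Vygen [2004] also visits the nets cyclically, but never removes a tree. He averages all trees found for a net and then rounds at random. He points out the resemblance to rip-up and reroute, and names the price update and the rounding as the main differences. He also suggests that taking turns may lead selfish users to better solutions.

We ask what taking turns achieves without averaging and rounding: *for thin wires, how good is rip-up and reroute after $T$ rounds?* One would expect the ratio to tend to 1 as $T$ grows. For each single instance the process does end near the optimum. But we show that the worst-case ratio does not improve with $T$ at all. A strip of lightly loaded edges can travel around the graph in step with the order of the nets. Each net then finds a marginally better route in the strip just when its turn comes, and the overload everywhere else remains.

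The remedy is a feature that Vygen's algorithm contains, in a related form, only to save time: a net keeps its tree unless that tree is too expensive by a factor $1+\alpha$. With this rule neither averaging nor rounding is needed.

Section 2 describes the model and earlier work. In Section 3 we find the exact ratio for $\ell_p$-norms, and show that from a prescribed initial routing no strictly increasing convex cost function avoids logarithmic congestion. In Section 4 we prove that a threshold gives convergence at a rate independent of the number of nets, and that this rate is best possible up to a constant factor. Section 5 contains consequences for traffic flows and power minimization.

## 2 Rip-Up and Reroute in VLSI Layout

We use the model of Vygen [2004] in the notation of resource sharing (Müller, Radke and Vygen [2011]). The *resources* are the edges of the global routing graph and the sets of nets whose weighted capacitance is bounded. These sets are the critical paths and, for power, the set of all nets. Let $m$ be the number of resources and $k$ the number of nets.

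A *route* for net $i$ is a feasible Steiner tree, together with a decision for each of its edges whether the wire gets no extra space or the full extra space. We identify it with the vector $b\in\mathbb R_+^m$ of the fractions of the resources that it consumes. Let $B_i$ be the finite set of these vectors. Each entry of $b$ is a sum of contributions of tree edges. Hence minimizing a nonnegative linear function over $B_i$ amounts to choosing the better spacing on each edge and computing one Steiner tree.

A *routing* consists of routes $b_i\in B_i$. Its *load* is $f=\sum_i b_i$, and its *congestion* is $\|f\|_\infty$. Allowing $b_i^*\in\operatorname{conv}B_i$ gives the *fractional routings*, which correspond to the solutions of Vygen's LP relaxation. Let $\mathrm{opt}_p$ be the minimum of $\|f^*\|_p$ over their loads $f^*$, and let $\lambda^*:=\mathrm{opt}_\infty$.

Let $w>0$ be an upper bound on all entries of all routes. Randomized rounding gives congestion $(1+O(\epsilon))\lambda^*$ if $w\le\epsilon^2\lambda^*/\ln m$. For finite $p$ we speak of thin wires if $W:=wm^{1/p}$ is small compared to $\mathrm{opt}_p$.

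A *cost function* is a convex, strictly increasing function $\varphi:\mathbb R_+\to\mathbb R_+$ with $\varphi(0)=0$. If the other nets have load $f'$, the cost of a route $b$ is
$$\Delta(b):=\sum_r\big(\varphi(f'_r+b_r)-\varphi(f'_r)\big).$$

**RIP-UP AND REROUTE ALGORITHM**

*Input:* A routing $b_1,\dots,b_k$, a cost function $\varphi$, and numbers $\alpha\ge0$, $\sigma\ge1$, $T\in\mathbb N$.

*Output:* A routing.

① **For** $j:=1$ **to** $T$ **do** (round $j$):
  **For** $i:=1$ **to** $k$ **do**:
    Set $f':=\sum_{i'\ne i}b_{i'}$.
    Find $b\in B_i$ with $\Delta(b)\le\sigma\min_{b'\in B_i}\Delta(b')$.
    **If** $\Delta(b_i)>(1+\alpha)\Delta(b)$ **then** set $b_i:=b$.

② Output $b_1,\dots,b_k$.

The algorithm is *eager* if $\alpha=0$ and $\sigma=1$, and *lazy* if $\alpha>0$. In both cases $\sum_r\varphi(f_r)$ never increases. A *greedy routing* arises by inserting the nets $1,\dots,k$ into the empty graph, each at minimum cost.

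We now review what is known. The greedy pass is well understood. Its ratio for the $\ell_p$-norm is $O(p)$ (Awerbuch et al. [1995]). For splittable or infinitesimal demands the bound is $p$, and this is tight (Harks, Heinz and Pfetsch [2009], Vinci [2019]). For congestion, the best ratio of an online algorithm is $\Theta(\log m)$ (Azar, Naor and Rom [1995], Aspnes et al. [1997]).

Several rounds have been studied as best-response walks in congestion games; see Christodoulou, Mirrokni and Sidiropoulos [2006]. For linear latencies, Fanelli, Flammini and Moscardelli [2012] showed that $\Theta(\log\log k)$ rounds are necessary and sufficient to reach some constant ratio. Fanelli, Moscardelli and Skopalik [2011] allow each player up to $\beta$ moves per round and obtain the ratio $O(\beta)$, whose order is essentially tight. These results do not determine the constant for one move per round, nor whether it tends to the ratio of the equilibria when players are small. In continuous optimization, cyclic coordinate descent is known to be much slower than its randomized version in the worst case (Sun and Ye [2021]).

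Thresholds were analyzed by Chien and Sinclair [2011] and Awerbuch et al. [2008]. The latter discovered that a threshold can replace exponentially slow by polynomial convergence to good solutions, for schedules in which players may move many times per round. Their bound on the number of rounds grows with $k$. Klein et al. [1994] obtain integral routings for large capacities by selecting and rerouting sufficiently bad paths. Radzik [1997] reroutes small fractions of the commodities in cyclic order. From him we take the idea that a round with little progress certifies near-optimality.

## 3 Eager Rerouting

We begin with upper bounds for $\varphi(x)=x^p$, where $p>1$. Suppose that net $i$ holds a cheapest route $b_i$, and let $f$ be the load including it. Every $b\in B_i$ has $\Delta(b)\le p\sum_r b_r(f_r+w)^{p-1}$. The right-hand side is linear in $b$, so
$$\Delta(b_i)\le p\sum_r b^*_{i,r}(f_r+w)^{p-1}\qquad\text{for all }b_i^*\in\operatorname{conv}B_i.\tag{1}$$
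Moreover, $(1+z)^{1-p}\ge1-(p-1)z$ for $z\ge0$. Hence for $X,C,Z\ge0$,
$$X^p\le C(X+Z)^{p-1}\quad\text{implies}\quad X\le C+(p-1)Z.\tag{2}$$

The following standard argument shows that local optima are not the problem.

**Lemma 1.** *Let $\varphi(x)=x^p$ with $p>1$. If the eager algorithm leaves a routing unchanged, then its load satisfies $\|f\|_p\le\mathrm{opt}_p+2pW$.*

**Proof:** Let $x_r:=\max\{0,f_r-w\}$. Then $\Delta(b_i)\ge p\sum_r b_{i,r}x_r^{p-1}$. Combine this with (1) for an optimum fractional routing, and sum over $i$. By the inequalities of Hölder and Minkowski, $\|x\|_p^p\le\mathrm{opt}_p(\|x\|_p+2W)^{p-1}$. Now use (2) and $\|f\|_p\le\|x\|_p+W$. □

While nets are moving, they see different loads, and we can prove only the following.

**Theorem 2.** *Let $\varphi(x)=x^p$ with $p>1$. Let $N_0$ and $N_T>0$ be the $\ell_p$-norms of the load before and after $T$ rounds of the eager algorithm. Then*
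$$N_T\le\Big(1+\frac{N_0^p}{T N_T^p}\Big)\,p\cdot\mathrm{opt}_p+(p-1)W.$$
*For a greedy routing, and after any number of further rounds, $\|f\|_p\le p\cdot\mathrm{opt}_p+(p-1)W$.*

**Proof:** Number the turns $t=1,\dots,Tk$. Let $a_t$ be the route that the active net holds after turn $t$, and let $a_{1-k},\dots,a_0$ be the initial routes. The load after turn $t$ is $f^t=a_{t-k+1}+\dots+a_t$. Put
$$d_{t,r}:=(f^t_r)^p-(f^t_r-a_{t,r})^p,\qquad S_r:=\sum_{t=1}^{Tk}d_{t,r},\qquad P:=\Big(\frac1T\sum_rS_r\Big)^{1/p}.$$

Let $t\ge k$ and $t-k<\tau\le t$. At turn $\tau$ the routes $a_{t-k+1},\dots,a_{\tau-1}$ are all present. By convexity and telescoping,
$$(f^t_r)^p\le\sum_{\tau=t-k+1}^t d_{\tau,r}.\tag{3}$$
Apply this to $t=k,2k,\dots,Tk$. Since $\|f^t\|_p$ is non-increasing, we get $N_T\le P$.

For $t\le k$ we have $(f_r^t)^p\le(f^0_r)^p+\sum_{\tau=1}^t d_{\tau,r}$, because $f^\tau-a_\tau\le f^{\tau-1}$. Together with (3), this gives for *every* net $i$
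$$\frac1T\sum_{j=0}^{T-1}(f_r^{i+jk})^p\le\frac{(f_r^0)^p+S_r}{T}=:q_r^p.$$
By the power mean and Minkowski inequalities, $\frac1T\sum_j(f_r^{i+jk}+w)^{p-1}\le(q_r+w)^{p-1}$. Summing (1) over all turns, for an optimum fractional routing, therefore yields
$$P^p\le p\sum_rf_r^*(q_r+w)^{p-1}\le p\cdot\mathrm{opt}_p\,(\|q\|_p+W)^{p-1}.$$
With $\beta:=1+N_0^p/(TN_T^p)$ we have $\|q\|_p^p=P^p+N_0^p/T\le\beta P^p$. Thus $P^p\le\beta p\cdot\mathrm{opt}_p(P+W)^{p-1}$, and (2) proves the first assertion.

For the greedy pass, the same proof applies with $T=1$ and $a_{1-k}=\dots=a_0=0$. Further rounds do not increase the norm. □

So any $\lceil2/\epsilon\rceil$ consecutive rounds either halve $\|f\|_p^p$ or end with $\|f\|_p\le(1+\epsilon)p\cdot\mathrm{opt}_p+(p-1)W$. With $p=\ln m$ and initial congestion $\lambda_0$, we reach congestion $O(\log m)(\lambda^*+w)$ after $O(\log m\cdot\log(2\lambda_0/\lambda^*))$ rounds.

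We now show that both ratios are tight. Our instances consist of two-terminal nets of unit width in a digraph with equal capacities, where all directed paths are allowed. (In Vygen's undirected model, take these paths as the feasible trees.) They use neither spacing nor capacitance bounds. We count loads in wires, rescale $\varphi$ accordingly, and write
$$c(n):=\varphi(n+1)-\varphi(n)$$
for the cost of an edge that carries $n$ other wires. This is positive and non-decreasing in $n$.

Our construction is a moving version of the rings used in lower bounds on the price of anarchy (cf. Christodoulou and Koutsoupias [2005]). Given positive integers $h\le\ell$, $T$ and $D$, let
$$L:=\ell+(T+1)D,\qquad g:=L+1,\qquad k:=DK,$$
where $K\ge(T+2)g$ is an integer. The *ring* is a directed cycle whose edges are numbered consecutively modulo $k+g$. For $1\le t\le(T+1)k$ define
$$L_t:=L-\lfloor t/K\rfloor,\qquad I_t:=\{t,\dots,t+L_t-1\}.$$
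Note that $\ell\le L_t\le L$, that $L_{t-k}=L_t+D$ for $t>k$, and that $t+L_t$ is non-decreasing.

Net $i\in\{1,\dots,k\}$ owns $T+2$ intervals of the ring. For $j=0,\dots,T$ it owns $I_{i+jk}$, which begins at edge $i-jg$. It also owns a *shortcut* of $h$ edges, beginning at edge $i-(T+1)g$. These intervals are vertex-disjoint.

Each net has its own source and sink. For each of its intervals there is an *entrance* edge from the source to the first vertex and an *exit* edge from the last vertex to the sink. We call this instance a *conveyor*.

The idea is that the load profile will be a plateau with one V-shaped valley. The active net has its old interval on one slope and its next interval on the other. By changing sides it moves the valley forward for the next net.

**Lemma 3.** *Suppose that*
$$\varphi(n+1)\le h\,c(n)\qquad\text{for }\ell\le n\le L,\tag{4}$$
*and start with net $i$ on $I_i$ for all $i$. Then for $j=1,\dots,T$, the eager algorithm moves net $i$ to $I_{i+jk}$ in round $j$. So does the lazy algorithm with $\sigma=1$, if $\varphi(n+D)\ge(1+\alpha)\varphi(n+2)$ for $\ell\le n\le L$.*

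*After round $j$, each of the $k-L$ ring edges $L-jg,\dots,k-jg-1$ carries at least $\ell$ wires. If all nets use their shortcuts, no edge carries more than $h$ wires.*

**Proof:** We use induction on $t=i+jk$. When net $i$ has been ripped up, the intervals in use are the $I_\tau$ with $t-k<\tau<t$. Represent the ring edges by the $k+g$ integers $t-k,\dots,t+L$. Then none of $I_{t-k},\dots,I_t$ wraps around.

(a) *The old interval.* Let $x=t-k+a$ with $0\le a<L_{t-k}$. As $\tau+L_\tau$ is non-decreasing, all $I_\tau$ with $t-k<\tau\le x$ contain $x$. So $x$ carries exactly $a$ wires, and $I_{t-k}$ costs $\varphi(L_t+D)$.

(b) *The next interval.* Let $x=t+a$ with $0\le a<L_t$. If $x\in I_\tau$ and $\tau<t$, then $\tau>t-L\ge t-K$. Hence $L_\tau\le L_t+1$, and so $\tau\ge x-L_t$. Thus $x$ carries at most $L_t-a$ wires, and $I_t$ costs at most
$$c(1)+\dots+c(L_t)=\varphi(L_t+1)-\varphi(1).$$

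(c) *The plateau.* Let $t-k+L\le x<t$. All $I_\tau$ with $x-L_t<\tau\le x$ are in use and contain $x$. So $x$ carries at least $L_t$ wires. Every remaining interval of net $i$ begins at $t-ag$ with $1\le a\le T+1$, or at $t-k+ag$ with $1\le a<T$. Since $k\ge(T+2)g$, it lies within this range of edges. By (4) it costs at least $h\,c(L_t)\ge\varphi(L_t+1)$.

Every path for net $i$ pays $2\varphi(1)$ for its entrance and exit, and contains the whole interval at which it enters. So the path along $I_t$ is the unique cheapest one. The old path is more expensive by a factor of at least
$$\frac{\varphi(L_t+D)+2\varphi(1)}{\varphi(L_t+1)+\varphi(1)}>\max\Big\{1,\frac{\varphi(L_t+D)}{\varphi(L_t+2)}\Big\}.$$
Hence the net moves as claimed.

The assertion on the loads after round $j$ is (c) for $t=(j+1)k$. Finally, the shortcuts have length $h$ and begin at distinct edges. □

For $\varphi(x)=x^p$, condition (4) allows $h\approx\ell/p$. It remains to make the greedy pass produce the initial routing.

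**Theorem 4.** *Let $\varphi(x)=x^p$ with $p>1$, and let $T\in\mathbb N$ and $\epsilon>0$. There is an instance with $W\le\epsilon\cdot\mathrm{opt}_p$ on which the eager algorithm, started with the greedy routing, still has $\|f\|_p\ge(p-\epsilon)\,\mathrm{opt}_p$ after $T$ rounds.*

**Proof:** Take a conveyor with $D=2$ and the smallest $h$ satisfying (4). As $\ell\to\infty$ we have $h/\ell\to1/p$. We take $\ell$ so large that $h<\ell$.

In the greedy pass, consider a net $i>(T+2)g$, and suppose that the previous nets use $I_1,\dots,I_{i-1}$. Estimate (b) holds with $t=i$. The other intervals of net $i$ consist of edges $x$ with $L\le x<i$, and for these the argument in (c) applies. So net $i$ chooses $I_i$.

For each net $i\le(T+2)g$ we modify the instance. Choose integers $n_1,n_2,n_3$ with
$$c(n_1)>\varphi(L+1),\qquad n_2>2c(n_1),\qquad c(n_3)>n_2.$$
Let $s_i$ be the source of net $i$. Add vertices $y_i,z_i$, a *gate* $(s_i,y_i)$, and an edge $(y_i,z_i)$. All entrances of net $i$, except that of $I_i$, now start at $y_i$. Add $n_1$ internally disjoint detours from $s_i$ to $z_i$, each with $n_2$ edges. Put $n_1$ new nets from $s_i$ to $z_i$, called *guards*, at the beginning of the order. Put $n_3$ new nets from $y_i$ to $z_i$ at its end. No new net can use the ring, and among the new edges net $i$ can use only its own gate.

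In the greedy pass the guards go through the gate, as $2c(n_1)<n_2$ and $\varphi(1)=1$. The gate then costs more than $I_i$, so net $i$ chooses $I_i$. Afterwards the last nets occupy $(y_i,z_i)$. In round 1, each guard therefore moves to an empty detour, and it stays there.

From then on the gate adds just 1 to the cost of all intervals of net $i$ except $I_i$. This changes no decision in Lemma 3. Indeed, the next interval costs at most $\varphi(L_t+1)$ including the gate. The interval $I_i$ costs $\varphi(L_t+2)$ in round 1, and at least $\ell\,c(L_t)>\varphi(L_t+1)$ in later rounds.

The size of the modification does not depend on $K$. So for a constant $C$ independent of $K$, we have after $T$ rounds
$$\|f\|_p^p\ge(k-L)\ell^p,\qquad \mathrm{opt}_p^p\le(k+g)h^p+2k+C,\qquad m\le(2T+5)k+C.$$
Every path of a conveyor net has at least $h$ ring edges, so $\mathrm{opt}_p\ge kh(k+g)^{1/p-1}$. As $K\to\infty$, our lower bound on $\|f\|_p/\mathrm{opt}_p$ tends to $\ell/(h^p+2)^{1/p}$, and our upper bound on $W/\mathrm{opt}_p$ tends to $(2T+5)^{1/p}/h$. As $\ell\to\infty$, these tend to $p$ and $0$. □

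By Theorems 2 and 4, the worst-case ratio for thin wires is exactly $p$, however many rounds follow the greedy pass.

In this proof the loads grow with $T$. This can be avoided if we prescribe the initial routing and allow slightly different capacities. Let $L_t:=L$ for all $t$, and assume (4) for $n=L$. Then the old and the next interval both cost exactly $\varphi(L)$, and all others cost at least $\varphi(L+1)$. Break the tie by giving the entrances of $I_i,I_{i+k},\dots$ slightly increasing capacities. With $L$ fixed, the conveyor then runs for $\lfloor k/g\rfloor-2=\Omega(k)$ rounds.

One might hope that another cost function does better for the congestion. But a steep function admits a conveyor, and a flat function tolerates overloading one edge in order to spare many others.

**Theorem 5.** *Let $m$ be sufficiently large, let $2\le u\le m^{1/4}$ be an integer, and let $\varphi$ be any cost function, possibly depending on $m$ and $u$. Then there is an instance with $m$ edges of capacity $4u$ and unit wire widths with the following properties. It has a routing of congestion at most 1. From a suitable initial routing, the eager algorithm has congestion at least $\frac14\lfloor\frac12\ln m\rfloor$ after each of the first $u-1$ rounds.*

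**Proof:** Let $V:=\lfloor\frac12\ln m\rfloor$ and $H:=\lceil Ve^V\rceil$. Call an integer $n$ *steep* if $\varphi(n)\le u\,c(n)$. Let $\ell$ be the largest steep integer in $[3u,Vu]$, or $\ell:=3u$ if there is none. We claim that
$$c(Vu)<H\,c(\ell).\tag{5}$$
This is clear if $\ell=Vu$. Otherwise, for $\ell<n\le Vu$ we have $c(n)<\varphi(n)/u$, and hence $\varphi(n+1)<e^{1/u}\varphi(n)$. Therefore
$$c(Vu)<\frac{\varphi(Vu)}u\le\frac{e^V\varphi(\ell+1)}u\le\frac{e^V(\ell+1)c(\ell)}u\le Ve^Vc(\ell).$$

Next we construct an instance with a path of $VH$ edges, each carrying at least $\ell$ wires at the end of each of the first $u-1$ rounds. The instance will also have a routing with at most $3u$ wires per edge.

If $\ell$ is not steep, then $\ell=3u$. Take a path, and for each of its edges $3u$ nets that have no other route.

If $\ell$ is steep, take a conveyor with $D=1$, $T=u-1$, $h=2u+1$ and $K=(T+2)g+VH$. Here $L=\ell+u$, and (4) holds because
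$$\varphi(n+1)\le\varphi(\ell)+(u+1)c(n)\le(2u+1)c(n)\qquad\text{for }\ell\le n\le L.$$
By Lemma 3, the edges $L,\dots,k-Tg-1$ contain a path as required.

In either case, cut the path into $V$ segments of $H$ edges. Add an edge $e_0$ with new endpoints. For each segment append $u$ nets to the order. Each of them has its own source and sink, and entrance and exit edges for both its segment and $e_0$. Initially all these $Vu$ nets use $e_0$. By (5) none of them moves during the $u-1$ rounds, so $e_0$ keeps congestion $V/4$. On the other hand, routing them on their segments gives a routing with at most $3u+u$ wires per edge.

We have used $O(Vu^3+uV^2e^V)=O(m^{3/4}\log^2m)$ edges. Add unused edges to obtain exactly $m$. □

In both cases the initial routing consists of unique shortest paths for suitable edge lengths: give all its unused entrances a large length. So it can arise from the customary first step of routing all nets without regard to capacities.

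## 4 Lazy Rerouting

The conveyor lives on moves that rearrange much wiring and gain almost nothing. A threshold excludes such moves. We use the cost function
$$\varphi(x):=(\theta+x)^p-\theta^p\qquad(\theta>0,\ p>1)\tag{6}$$
and write $N(f):=\|\theta\mathbb 1+f\|_p$ and $\rho:=(1+w/\theta)^{p-1}$. The shift by $\theta$ ensures that one wire changes a marginal cost by a factor of at most $\rho$. With $x:=\theta\mathbb 1+f'$, every route $b$ satisfies
$$p\sum_rb_rx_r^{p-1}\le\Delta(b)\le p\sum_rb_r(x_r+b_r)^{p-1}\le\rho\,p\sum_rb_rx_r^{p-1}.\tag{7}$$

**Theorem 6.** *Let $\varphi$ be as in (6), let $0<\alpha\le1$, and put $\kappa:=\sigma(1+\alpha)\rho^2$. Let $f^*$ be the load of a fractional routing, and let $N^*\ge\kappa N(f^*)$. For every initial routing and every order of the nets, the values $N_0$ and $N_T$ of $N(f)$ before and after $T$ rounds satisfy*
$$N_T\le N^*+e^{-\alpha T/(4p)}\max\{0,N_0-N^*\}.$$

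**Proof:** Consider one round, and let $N$ and $N'\le N$ be the values before and after it. It suffices to show that $N-N'\ge\frac\alpha{4p}(N-N^*)$ whenever $N\ge N^*$.

Let $A$ be the sum of the costs $\Delta(b)$ of the new routes adopted in this round. By the threshold rule,
$$N^p-N'^p\ge\alpha A.\tag{8}$$

We enclose all loads that occur in the round between two vectors. Let $\overline x_r$ be the maximum of $\theta+f_r$ over all routings in this round, including the first and the last. Let $\underline x_r$ be $\theta$ plus the load on $r$ of the nets that do not move. Then
$$\|\overline x\|_p^p\le N^p+A,\qquad\|\underline x\|_p^p\ge N'^p-A.\tag{9}$$
For the first inequality, note that a move increases $(\theta+f_r)^p$ by at most the term of $r$ in the cost of the new route. For the second, add the new routes to $\underline x$ one by one, in the order of their adoption. This produces the final load plus $\theta\mathbb 1$. Each route meets at most the load that it met in the algorithm. By convexity, the $p$-th power of the norm grows by at most $A$ in total.

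Now let $i$ be a net that does not move. At its turn, $\Delta(b_i)\le\sigma(1+\alpha)\Delta(b)$ for all $b\in B_i$. The vector $x$ in (7) satisfies $x\le\overline x$ and $x+b_i\ge\underline x$. Applying (7) to both sides and taking a convex combination gives
$$\sum_rb_{i,r}\,\underline x_r^{p-1}\le\kappa\sum_rb^*_{i,r}\,\overline x_r^{p-1}.$$
Sum this over the nets that do not move, and add the inequality $\theta\sum_r\underline x_r^{p-1}\le\kappa\theta\sum_r\overline x_r^{p-1}$. By Hölder's inequality,
$$\|\underline x\|_p^p\le\kappa\sum_r(\theta+f_r^*)\,\overline x_r^{p-1}\le N^*\|\overline x\|_p^{p-1}.\tag{10}$$

Put $\gamma:=(N^p-N'^p+A)/N^p$. By (9), $\|\underline x\|_p^p\ge(1-\gamma)N^p$ and $\|\overline x\|_p^{p-1}\le(1+\gamma)N^{p-1}$. So (10) yields $(1-\gamma)N\le(1+\gamma)N^*$. Using this, $N\ge N^*$, (8), and Bernoulli's inequality, we get
$$\frac{N-N^*}{2N}\le\gamma\le\Big(1+\frac1\alpha\Big)\Big(1-\frac{N'^p}{N^p}\Big)\le\frac{2p}\alpha\cdot\frac{N-N'}N,$$
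as required. □

**Corollary 7.** *Let a global routing instance with coupling, delay bounds, and a bound on power consumption be given, with $m\ge3$. Let $0<\epsilon\le1$ and $\lambda\ge\lambda^*$, and assume $w\le\epsilon^2\lambda/\ln m$. Then lazy rip-up and reroute, in any fixed order and with the parameters below, finds a routing of congestion $(1+O(\epsilon))\lambda$ in $O(\epsilon^{-2}\log m+\log^2m)$ rounds. Each round needs one $(1+\epsilon)$-approximate Steiner tree computation per net. The value $\lambda$ need not be known.*

**Proof:** We work in stages with accuracies $\delta=2^J\epsilon,\dots,2\epsilon,\epsilon$, where $\frac12<2^J\epsilon\le1$. In each stage let
$$\alpha:=\delta,\qquad p:=\frac{\ln m}\delta,\qquad\theta:=\frac{pw}\delta.$$
Then $\theta\le\lambda$, $\rho\le e^\delta$ and $m^{1/p}=e^\delta$. We find a route by approximately minimizing the linear function $\sum_rb_rx_r^{p-1}$. By (7) this achieves $\sigma\le e^{2\delta}$. Hence Theorem 6 applies with $N^*:=e^{6\delta}(\theta+\lambda)$.

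Each stage is run long enough to guarantee $N(f)\le N^*+\delta\lambda$. The congestion is then at most $N(f)-\theta\le(1+C\delta)\lambda$, for an absolute constant $C$.

Initially each net takes a route that approximately minimizes $\|b\|_1$. Then $\|f\|_1\le2m\lambda$, so $N_0=O(m\lambda)$, and the first stage needs $O(\log^2m)$ rounds. Every later stage starts with
$$N_0\le e^\delta\big(\theta+(1+2C\delta)\lambda\big)\le N^*+2eC\delta\lambda.$$
It therefore needs $O(p/\alpha)=O(\delta^{-2}\log m)$ rounds. These bounds form a geometric series. □

Up to constants, the assumption on $w$ is the one under which Vygen's rounding theorem gives the same ratio. Apart from the term $\log^2m$, the number of rounds has the order of his number of iterations. But the algorithm is deterministic and stores only one tree per net. We do not claim that it is the fastest method for thin wires: in a random order, a single pass with suitable prices suffices (Gupta and Molinaro [2016]).

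The time scale $p/\alpha$ in Theorem 6 cannot be improved.

**Theorem 8.** *Let $\varphi$ be as in (6) with $p\ge6$, let $0<\alpha\le1$ and $\sigma=1$, and fix the ratio $\theta/w$. There are instances with $w/\lambda^*$ arbitrarily small, and initial routings for them, such that after $\lfloor p/(3\alpha)\rfloor-1$ rounds the congestion is at least half its initial value and at least $\frac p3\lambda^*$.*

**Proof:** Count loads in wires, so that $w=1$ and $\theta$ is fixed. Take a conveyor with $T:=\lfloor p/(3\alpha)\rfloor-1$, $\ell:=(T+1)D$, and the smallest $h$ satisfying (4). Then $L=2\ell\le2pD/(3\alpha)$, and $h/\ell\to2/p$ as $D\to\infty$. For large $D$ and $\ell\le n\le L$,
$$\frac{\varphi(n+D)}{\varphi(n+2)}\ge\Big(\frac{\theta+n+D}{\theta+n+2}\Big)^p\ge1+\frac{p(D-2)}{\theta+L+2}\ge1+\alpha.$$
So Lemma 3 applies. The maximum load is at most $L=2\ell$ initially and at least $\ell$ after $T$ rounds. Finally, $kh/(k+g)\le\lambda^*\le h$. □

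## 5 Discussion

Our results bear on the "fair selfish routing" suggested by Vygen [2004], if it is read as users taking turns in switching to shortest routes. Let an edge with $n$ users have latency $n^d$, where $d\ge1$. For infinitesimal users, every user equilibrium is then a system optimum. Taking turns is the eager algorithm with $c(n)=(n+1)^d$, and the proof of Theorem 4 applies unchanged with $p=d+1$. Thus, for any given number of rounds, the total travel time can stay arbitrarily close to $(d+1)^{d+1}$ times the optimum. This is a factor of 4 for linear latencies.

The conveyor also affects power minimization. Consider edges of capacity $2\ell$, and wires of unit width with one unit of possible extra space, maximum capacitance $a$, and coupling contribution $0<v<a$. With optimum spacing, $n\le2\ell$ wires on an edge have total capacitance $\varphi(n)=an-v\min\{n,2\ell-n\}$. For $D=1$, fixed $T$ and $\ell\to\infty$, condition (4) allows $h/\ell\to(a-v)/(a+v)$. So even with exact marginal capacitances, eager rerouting from a prescribed routing can keep the power close to $(a+v)/(a-v)$ times the optimum for $T$ rounds.

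Some questions remain. Theorem 5 prescribes the initial routing, and we do not know whether it holds for every cost function after a greedy pass. Our lower bounds use general digraphs, so they leave open what happens in a planar grid in which all Steiner trees are allowed. Finally, all our costs depend on the current load only. Negotiation-based routers (McMurchie and Ebeling [1995]) add a term for past congestion, and it would be interesting to know whether this can replace the threshold.
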